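# On the Number of Maximal Monotone Extensions Needed to Determine the Monotone Polar Closure

Claude

*Autonomous unpublished manuscript*

The monotone polar closure of a monotone operator is the intersection of all its maximal monotone extensions. It is known to equal the representable closure whenever there is more than one such extension. We ask how many extensions are needed in this intersection. In every real normed space, reflexive or not, two are enough. In a locally convex space whose topology is generated by $\kappa$ seminorms, with $\kappa$ infinite, $\kappa$ are enough, and for each $\kappa$ we construct a (non-complete) space in which this bound is attained. In particular, countably many extensions always suffice in a metrizable space, while finitely many may not.

2020 Mathematics Subject Classification: 47H05, 46A20, 47H09

## 1. Introduction

Fitzpatrick [5] showed how to encode a maximal monotone operator by a lower semi-continuous convex function. The monotone operators that admit such an encoding are called representable. Martínez-Legaz and Svaiter [8] studied them by comparing two closures of a monotone operator $A$: its smallest representable extension $\mathrm{cl}_R(A)$, and the intersection $A^{\mu\mu}$ of its maximal monotone extensions. They proved that these closures agree in finite dimensions. Simons [10] found an example where they differ. Bueno, Martínez-Legaz and Svaiter [2] then proved that, in a locally convex space, they can differ only if $A$ has a single maximal monotone extension, and that this extension is affine. An operator with more than one maximal monotone extension has at least a continuum of them [6, Proposition 17].

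The result of [2] is a separation theorem. Outside the exceptional case, each point not in $\mathrm{cl}_R(A)$ is missed by some maximal monotone extension, which depends on the point. Our aim is to find how many extensions are needed to exclude all these points at once. We prove that *in a normed space, every intersection of maximal monotone operators is the intersection of two maximal monotone operators*. For a locally convex space generated by an infinite family of seminorms, we prove that the cardinality of the family is an upper bound, and that this bound is sharp for every infinite cardinal.

The main difficulty is the lack of reflexivity. In reflexive spaces, maximal monotone operators can be produced from convex functions [3, 1]. In general Banach spaces those theorems are not available, and even adding a bounded positive operator of rank one can destroy maximality [12]. We therefore never prove that a particular operator is maximal. Instead we build two monotone extensions of $A$, in countably many layers, so that every unwanted point fails to be monotonically related to at least one of them.

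## 2. The two closures and the main results

Throughout, $X$ is a real Hausdorff locally convex space with topology $\tau$ and dual $X^*$. The space $Z:=X\times X^*$ carries the topology $\tau\times w^*$, and operators $A:X\rightrightarrows X^*$ are identified with subsets of $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ put

$$\pi(z):=\langle x,x^*\rangle,\qquad z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

Then $\pi(z)=\frac12\,z\cdot z$ and $\pi(z-w)=\pi(z)+\pi(w)-z\cdot w$. The continuous linear functionals on $Z$ are the maps $z\mapsto z\cdot w$, with $w\in Z$.

The *monotone polar* of $A\subset Z$ is

$$A^\mu:=\{z\in Z\mid \pi(z-a)\ge0\ \ \forall a\in A\},$$

and the *monotone polar closure* of $A$ is $A^{\mu\mu}:=(A^\mu)^\mu$. The operator $A$ is *monotone* if $A\subset A^\mu$, and *maximal monotone* if $A=A^\mu$. A monotone operator with exactly one maximal monotone extension is *pre-maximal*.

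An operator $A$ is *representable* if $A=\{h=\pi\}$ for some proper lower semi-continuous convex function $h\ge\pi$ on $Z$. The *representable closure* $\mathrm{cl}_R(A)$ of a monotone operator is the intersection of its representable extensions.

Our main results are the following two theorems.

**Theorem 2.1.** *Let $A:X\rightrightarrows X^*$ be monotone.*

1. *If $X$ is a normed space, then $A$ has maximal monotone extensions $M_1$ and $M_2$, possibly equal, such that*
$$A^{\mu\mu}=M_1\cap M_2 .$$
2. *If $\kappa$ is an infinite cardinal and $\tau$ is generated by at most $\kappa$ seminorms, then $A^{\mu\mu}$ is the intersection of at most $\kappa$ maximal monotone extensions of $A$.*

*In both cases, if $A$ is not pre-maximal, the intersection equals $\mathrm{cl}_R(A)$.*

The equality $\mathrm{cl}_R(A)=A^{\mu\mu}$ for operators that are not pre-maximal is due to [2, Theorem 2.2]. Our proof recovers it without using it.

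**Theorem 2.2.** *For every infinite cardinal $\kappa$ there exist a Hausdorff locally convex space $X$, whose topology is generated by $\kappa$ seminorms, and a monotone operator $A:X\rightrightarrows X^*$ with*

$$A=\mathrm{cl}_R(A)=A^{\mu\mu},$$

*such that $A$ is not the intersection of fewer than $\kappa$ maximal monotone operators.*

The case $\kappa=\aleph_0$ shows that item 1 of Theorem 2.1 fails for metrizable spaces, even if "two" is replaced by "finitely many".

We record two consequences for normed spaces. Their proofs use the standard facts collected in Proposition 3.1 below.

**Corollary 2.3.** *Let $X$ be a normed space and $A:X\rightrightarrows X^*$. The following are equivalent:*

1. *$A$ is the intersection of a nonempty family of maximal monotone operators.*
2. *$A$ is the intersection of two maximal monotone operators, possibly equal.*
3. *$A$ is representable, and it is either maximal monotone or not pre-maximal.*

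*These conditions hold for every representable operator whose convex hull is not monotone.*

*Proof.* Item 1 gives $A=A^{\mu\mu}$, so it implies item 2 by Theorem 2.1. If $A=M_1\cap M_2$, then $A$ is representable. It is maximal when $M_1=M_2$ and is not pre-maximal otherwise. Item 3 implies item 1 by the last assertion of Theorem 2.1. The final claim follows from [2, Corollary 2.3], which states that the two closures agree when the convex hull of the operator is not monotone. $\square$

Adding one dimension removes the exceptional case.

**Corollary 2.4.** *Let $X$ be a normed space. An operator $A:X\rightrightarrows X^*$ is representable if, and only if,*

$$\widetilde A:=\{((x,0),(x^*,0))\mid (x,x^*)\in A\}$$

*is the intersection of two maximal monotone operators on $X\times\mathbb R$.*

*Proof.* If $h$ represents $A$, then its extension by $+\infty$ represents $\widetilde A$. Take $(x,x^*)\in A^\mu$. The points $((x,1),(x^*,0))$ and $((x,0),(x^*,1))$ lie in $\widetilde A^\mu$ and are not monotonically related. Hence $\widetilde A$ is not pre-maximal, and Corollary 2.3 applies.

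Conversely, if $\widetilde A$ is such an intersection, then it is representable. When $A\neq\emptyset$, a function representing $\widetilde A$ restricts to one representing $A$. The empty operator is represented by the function equal to $1$ at the origin and $+\infty$ elsewhere. $\square$

## 3. Additional properties of the closures

We use the following facts from [5, 8]. See [2, §§2–3] for the locally convex setting.

**Proposition 3.1.** *Maximal monotone operators, and intersections of nonempty families of them, are representable. Representable operators are monotone. If $A$ is monotone, then:*

1. *$A^\mu$ is the union, and $A^{\mu\mu}$ is the intersection, of the maximal monotone extensions of $A$.*
2. *$A$ is pre-maximal if, and only if, $A^\mu$ is monotone.*
3. *$A\subset\mathrm{cl}_R(A)\subset A^{\mu\mu}$.*

We say that $y\in Z$ *separates* $z\in Z$ from $A$ if

$$\pi(z-y)<\inf_{a\in A}\pi(a-y).$$

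As usual, $\inf\emptyset=+\infty$.

**Lemma 3.2.** *If $A$ is monotone and $z\notin\mathrm{cl}_R(A)$, then some $y\in Z$ separates $z$ from $A$.*

*Proof.* There is a proper lower semi-continuous convex function $h$ with $h=\pi$ on $A$ and $h(z)>\pi(z)$. Choose a continuous affine minorant $w\mapsto w\cdot y-r$ of $h$ whose value at $z$ exceeds $\pi(z)$. Then $\pi(z-y)<\pi(y)-r\le\pi(a-y)$ for all $a\in A$. $\square$

It is convenient to make the monotonicity relation bilinear, by means of the classical lift from conformal geometry. On $V:=Z\times\mathbb R\times\mathbb R$ consider the symmetric bilinear form

$$[(z,\lambda,r),(z',\lambda',r')]:=\lambda r'+\lambda' r-z\cdot z',$$

and put

$$\hat z:=(z,1,\pi(z)),\qquad e:=(0,1,0),\qquad f:=(0,0,1).$$

Then

$$[\hat z,\hat w]=\pi(z-w),\qquad [\hat z,e]=\pi(z),\qquad [\hat z,f]=1. \tag{1}$$

A vector $\xi\in V$ is *null* if $[\xi,\xi]=0$. A null vector $\xi=(z,\lambda,r)$ with $[\xi,f]=\lambda>0$ equals $\lambda\hat w$, where $w=z/\lambda$.

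For $S\subset V$ define

$$d_S(\xi):=\inf_{\xi'\in S}[\xi,\xi'],\qquad S^+:=\{\xi\in V\mid d_S(\xi)\ge0\}.$$

The set $S^+$ is a convex cone. We call $S$ *positive* if $S\subset S^+$. Finally, let

$$N:=\{\xi\in V\mid [\xi,\xi]=0,\ [\xi,e]=1\}.$$

## 4. Auxiliary results and proof of Theorem 2.1

Both parts of Theorem 2.1 follow from the next proposition. Note that $A$ need not be contained in $E$.

**Proposition 4.1.** *Let $A$ be monotone. Let $E$ be a linear subspace of $Z$ with a seminorm such that*

$$|z\cdot w|\le\|z\|\,\|w\|\qquad\forall z,w\in E. \tag{2}$$

*If $A^\mu\cap E$ is not monotone, then $A$ has maximal monotone extensions $M_+$ and $M_-$ such that no point of $M_+\cap M_-\cap E$ is separated from $A$ by a point of $E$.*

We fix $A$ and $E$ as in the proposition, and begin with a normalization. Choose two points of $A^\mu\cap E$ that are not monotonically related. The statement is invariant under translations by elements of $E$ and under dilations. We may therefore assume that these points are $\pm2v$, where $v\in E$ and $\pi(v)=-1$. Thus

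$$\pi(a)\ge4+2|a\cdot v|\qquad\forall a\in A. \tag{3}$$

Give $W:=E\times\mathbb R\times\mathbb R$ the seminorm $\|(z,\lambda,r)\|:=\|z\|+|\lambda|+|r|$. By (2), $|[\xi,\xi']|\le\|\xi\|\|\xi'\|$ on $W$. Put

$$u:=(v,0,0),\qquad b_\pm:=\widehat{\pm v}=e-f\pm u,\qquad K:=\{\hat a/\pi(a)\mid a\in A\}\cup\{f\}.$$

The vectors $e,f,u,b_\pm$ belong to $W$, and

$$[e,e]=[f,f]=[e,u]=[f,u]=0,\qquad [e,f]=1,\qquad [u,u]=2. \tag{4}$$

By (1), $K$ is a nonempty positive subset of $N$. We have $[f,b_\pm]=1$ and $[\hat a/\pi(a),b_\pm]=1-(1\pm a\cdot v)/\pi(a)$. So (3) gives

$$d_K(b_\pm)\ge\tfrac12 . \tag{5}$$

For $\xi\in N$ we have $[\xi,b_\pm]=1-[\xi,f]\pm[\xi,u]$. Since $f\in K$, it follows that

$$|[\xi,u]|\le1\qquad\forall\,\xi\in N\cap K^+\cap\{b_+,b_-\}^+. \tag{6}$$

In particular, this inequality holds on $K$.

Call a set $B\subset V$ *admissible* if there are $\delta>0$ and $R>0$ such that every $b\in B$ satisfies

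$$d_K(b)\ge\delta,\qquad |[b,e]|\le1,\qquad b\in K_R,$$

where

$$K_R:=\{\theta k+\beta\mid\theta\ge0,\ k\in K,\ \beta\in W,\ \|\beta\|\le R\}.$$

Finite unions of admissible sets are admissible. By (4) and (5), $\{b_+,b_-\}$ is admissible.

For $n\ge1$ define

$$Y_n:=\{\eta\in W\cap K^+\mid [\eta,e]=1,\ \|\eta\|\le n\},\qquad U_n:=\{\zeta\in Y_n\cap N\mid d_{Y_n}(\zeta)\le-1/n\}.$$

The set $U_n$ describes the points to be excluded at the $n$-th step. The following lemma, which is the heart of the proof, supplies the $n$-th layer.

**Lemma 4.2.** *Let $B$ be admissible and $n\ge1$. There is an admissible positive set $P\subset N\cap B^+$ such that*

$$d_P(\zeta)\le0\qquad\forall\,\zeta\in U_n\cap B^+ .$$

*Proof.* Write $Y:=Y_n$. If $Y=\emptyset$, take $P=\emptyset$. Otherwise, let $\delta$ and $R$ be admissibility constants for $B$. Choose $\varepsilon\in(0,1)$ so small that $c:=\varepsilon/(2n)$ satisfies

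$$\varepsilon^2n^2\le c/4,\qquad (1-\varepsilon)\delta-\varepsilon nR\ge2c. \tag{7}$$

Define $F:=(1-\varepsilon)d_K+\varepsilon d_Y$ and

$$D:=\{\xi\in N\cap B^+\cap K_{n+1}\mid F(\xi)\ge-c,\ d_K(\xi)\ge c/4\}.$$

By Zorn's lemma, $D$ has a maximal positive subset $P$, which is clearly admissible. Moreover,

$$\text{no }\xi\in D\text{ satisfies }[\xi,p]>0\text{ for all }p\in P. \tag{8}$$

Indeed, such a $\xi$ would belong to $P$ by maximality, whereas $[\xi,\xi]=0$.

Suppose that some $\zeta\in U_n\cap B^+$ has $d_P(\zeta)>0$, and fix $m$ with $0<m\le\min\{d_P(\zeta),c/2\}$. Note that

$$\varepsilon d_Y(\zeta)\le-2c. \tag{9}$$

If $F(\zeta)\ge-c$, then (9) gives $d_K(\zeta)\ge c$. Hence $\zeta\in D$, contrary to (8). Therefore $F(\zeta)<-c$. We will move $\zeta$ into $D$ while keeping its products with $P$ strictly positive.

*Construction of the new vector.* Since $d_Y(\zeta)\ge-n^2$, we can choose $\eta\in Y$ with

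$$\varepsilon[\eta,\zeta]\le\varepsilon d_Y(\zeta)+m/4 .$$

For $s\in[0,1]$ put

$$\omega_s:=(1-s)\zeta+s\varepsilon\eta\in K^+,\qquad \gamma(s):=(1-\varepsilon)d_K(\omega_s)+(1-s)\varepsilon d_Y(\zeta).$$

The function $\gamma$ is finite and is an infimum of affine functions. So it is concave and upper semi-continuous on $[0,1]$, and hence continuous there. Since $\gamma(0)=F(\zeta)<-c$ and $\gamma(1)\ge0$, we can fix $s\in(0,1)$ with

$$\gamma(s)=-c-sc/4. \tag{10}$$

Now choose $k\in K$ with $[\omega_s,k]\le d_K(\omega_s)+(1-s)m/4$, and define

$$g:=(1-\varepsilon)k+\varepsilon\eta,\qquad \chi:=(1-s)\zeta+sg=\omega_s+s(1-\varepsilon)k,$$

$$\rho:=-\tfrac12[\chi,\chi],\qquad \xi:=\chi+\rho e .$$

Since $[\chi,e]=1$ and $e$ is null, $\xi\in N$. Since $\zeta$ and $k$ are null,

$$\begin{aligned}-\rho&=s(1-s)\varepsilon[\eta,\zeta]+s(1-\varepsilon)[\omega_s,k]+\tfrac12s^2\varepsilon^2[\eta,\eta]\\&=s\gamma(s)+s\sigma+\tfrac12s^2\varepsilon^2[\eta,\eta],\end{aligned}$$

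where $0\le\sigma\le(1-s)m/2$ by the choice of $\eta$ and $k$. By (7), the last term has absolute value at most $s^2c/8$. Using (10) and $m\le c/2$, we obtain

$$\tfrac34sc\ \le\ sc-\tfrac12s(1-s)m\ \le\ \rho\ \le\ 2sc. \tag{11}$$

*The vector $\xi$ belongs to $D$.* We check the four remaining conditions.

First, $\xi=s(1-\varepsilon)k+(\omega_s+\rho e)$ and $\|\omega_s+\rho e\|\le n+1$. So $\xi\in K_{n+1}$.

Second, let $b\in B$. As $\eta\in K^+$ and $b\in K_R$, we have $[\eta,b]\ge-nR$. Hence $[g,b]\ge2c$ by (7), and (11) gives

$$[\xi,b]=(1-s)[\zeta,b]+s[g,b]+\rho[e,b]\ge2sc-\rho\ge0 .$$

Third, $K$ is positive, $Y\subset K^+$, and $[\,\cdot\,,e]=1$ on $K\cup Y$. Therefore

$$d_K(\xi)\ge d_K(\omega_s)+\rho,\qquad d_Y(\xi)\ge(1-s)d_Y(\zeta)-s\varepsilon n^2+\rho. \tag{12}$$

Together with (7), (10) and (11), this yields

$$F(\xi)\ge\gamma(s)-s\varepsilon^2n^2+\rho\ge-c-\tfrac14sc-\tfrac14sc+\tfrac34sc\ge-c .$$

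Fourth, both $d_K(\omega_s)$ and $\rho$ are nonnegative. If $s\ge1/3$, then $\rho\ge c/4$ by (11). If $s\le1/3$, then (9) and (10) give

$$d_K(\omega_s)\ge(1-\varepsilon)d_K(\omega_s)\ge-c-\tfrac14sc+2(1-s)c=c-\tfrac94sc\ge c/4 .$$

In either case $d_K(\xi)\ge c/4$, by (12). Thus $\xi\in D$.

*The contradiction.* For $p\in P$ we have $[\zeta,p]\ge m$, $[g,p]\ge F(p)\ge-c$ and $[e,p]=1$. By (11),

$$[\xi,p]\ge(1-s)m-sc+\rho\ge(1-s)m-\tfrac12s(1-s)m>0 .$$

This contradicts (8). $\square$

Each layer will be displaced in two opposite directions. For $\xi\in N$ and $t\in\mathbb R$ put

$$G_t\xi:=\xi+tu-(t[\xi,u]+t^2)e .$$

These maps are the restrictions to $N$ of Eichler transformations [4].

**Lemma 4.3.** *Let $\xi,\xi'\in N$ and $t,t'\in\mathbb R$.*

1. *$G_t\xi\in N$, and*
$$[G_t\xi,G_{t'}\xi']=[\xi,\xi']-(t-t')[\xi-\xi',u]-(t-t')^2. \tag{13}$$
2. *If $|[\xi,u]|\le1$ and $0\le t\le1$, then $G_{\pm t}\xi-\xi$ is an element of $W$ of seminorm at most $\|u\|+2$. Moreover, with matching signs,*
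$$[G_{\pm t}\xi,b_\pm]\ge[\xi,b_\pm],\qquad d_K(G_{\pm t}\xi)\ge d_K(\xi)-3t .$$

*Proof.* Expanding with (4) gives (13) and $[G_t\xi,e]=1$. Taking $\xi'=\xi$ and $t'=t$ in (13) shows that $G_t\xi$ is null.

In item 2, the seminorm bound is immediate. By (4),

$$[G_{\pm t}\xi,b_\pm]=[\xi,b_\pm]+2t\pm t[\xi,u]+t^2\ge[\xi,b_\pm].$$

For the last inequality, apply (13) with $\xi'\in K$ and $t'=0$, and use (6). $\square$

*Proof of Proposition 4.1.* Let $B_0:=\{b_+,b_-\}$ and $t_0:=1$. Suppose that an admissible set $B_{n-1}\supset B_0$ and a number $t_{n-1}\in(0,1]$ have been defined. Let $P_n$ be the set given by Lemma 4.2 for $B_{n-1}$ and $n$. By (6), $|[p,u]|\le1$ for all $p\in P_n$. By Lemma 4.3, we can choose $t_n\in(0,t_{n-1}]$ so small that

$$B_n:=B_{n-1}\cup G_{t_n}P_n\cup G_{-t_n}P_n$$

is admissible. This completes the recursion. Define

$$C_\pm:=K\cup\{b_\pm\}\cup\bigcup_{n\ge1}G_{\pm t_n}P_n .$$

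We claim that each of $C_+$ and $C_-$ is positive. All their elements are null. Products involving an element of $K$ are nonnegative, because $K$ is positive and every $B_n$ is admissible. Products of $b_\pm$ with elements of $G_{\pm t_n}P_n$ are nonnegative by item 2 of Lemma 4.3. Within one layer, (13) gives $[G_tp,G_tp']=[p,p']\ge0$.

It remains to consider $p\in P_l$ and $p'\in P_n$ with $l<n$. By (13), the function $t\mapsto[G_tp,p']$ is concave. It is nonnegative at $t=\pm t_l$, because $p'\in B_{n-1}^+$. Hence it is nonnegative on $[-t_l,t_l]$, and

$$[G_{\pm t_l}p,G_{\pm t_n}p']=[G_{\pm(t_l-t_n)}p,p']\ge0 .$$

This proves the claim.

Every $\xi\in C_\pm\setminus\{f\}$ satisfies $[\xi,f]>0$. For $\xi\in K$ this follows from (1), and otherwise from $d_K(\xi)>0$. So $\xi$ is a positive multiple of some $\hat w$. By (1), the points $w$ obtained from $C_\pm$ form a monotone extension of $A$. Let $M_\pm$ be any maximal monotone extension of it.

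Let $z\in M_+\cap M_-\cap E$. By (1), $\hat z\in(C_+\cup C_-)^+$. In particular, $0\le[\hat z,b_++b_-]=2\pi(z)-2$. Thus $\zeta:=\hat z/\pi(z)$ belongs to $N\cap W\cap K^+$, and also to $B_n^+$ for every $n$.

Suppose that $y\in E$ separates $z$ from $A$. Choose $r\in\mathbb R$ with $\pi(z-y)<r\le\inf_{a\in A}\pi(a-y)$. By (1), the vector $\hat y-rf$ belongs to $W\cap K^+$, and its product with $\zeta$ is negative. Adding a large positive multiple of the null vector $\zeta$ and rescaling, we get $\eta\in W\cap K^+$ with $[\eta,e]=1$ and $[\eta,\zeta]<0$.

Hence $\zeta\in U_n$ for some $n$. By the choice of $P_n$, there is $p\in P_n$ with $[p,\zeta]<t_n^2$. But $\zeta\in B_n^+$, so (13) gives

$$0\le[G_{t_n}p,\zeta]+[G_{-t_n}p,\zeta]=2[p,\zeta]-2t_n^2,$$

a contradiction. $\square$

*Proof of Theorem 2.1.* If $A$ is pre-maximal, then $A^{\mu\mu}$ is its only maximal monotone extension and there is nothing to prove. Otherwise, fix $z_1,z_2\in A^\mu$ with $\pi(z_1-z_2)<0$. By Proposition 3.1, it suffices to find the required number of maximal monotone extensions whose intersection is contained in $\mathrm{cl}_R(A)$.

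If $X$ is normed, then (2) holds for $E=Z$ with $\|(x,x^*)\|=\|x\|+\|x^*\|$. Proposition 4.1 and Lemma 3.2 give $M_+\cap M_-\subset\mathrm{cl}_R(A)$.

In the general case, let $\mathcal P$ be the set of finite sums of the generating seminorms, so that $|\mathcal P|\le\kappa$. For $p\in\mathcal P$, let $X_p^*$ be the space of linear functionals $x^*$ with $|x^*|\le Cp$ for some $C\ge0$, and let $p^*(x^*)$ be the least such $C$. Then (2) holds on $E_p:=X\times X_p^*$ with the seminorm $p(x)+p^*(x^*)$. Moreover, every finite subset of $Z$ lies in some $E_p$.

Apply Proposition 4.1 to each $E_p$ that contains $z_1$ and $z_2$. This produces at most $\kappa$ maximal monotone extensions. If $z\notin\mathrm{cl}_R(A)$, take $y$ as in Lemma 3.2 and choose $p$ with $z_1,z_2,z,y\in E_p$. One of the two extensions associated with $E_p$ omits $z$. $\square$

**Remark 4.4.** The same argument applies to representability in the norm topology, the notion used in [8]. Let $X$ be a Banach space, and let $A$ be represented by a norm lower semi-continuous convex function. The proof of Lemma 3.2 separates each point of $(X\times X^*)\setminus A$ from $A$ by an element of $X^{**}\times X^*$. Suppose that $A$ has more than one maximal monotone extension in $X^{**}\times X^*$. Then Proposition 4.1, applied to the normed space $X^*$, gives two of them with $A=M_+\cap M_-\cap(X\times X^*)$.

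## 5. On non-normable spaces: proof of Theorem 2.2

Let $T$ be a set of cardinality $\kappa$, let $\mathbb N=\{1,2,\dots\}$, and put $J:=\mathbb N^T\times T$. We write the elements of $J$ as $i=(\alpha_i,t_i)$. The space of finitely supported real functions on a set $S$ is denoted by $\mathbb R^{(S)}$, and its unit vectors by $\mathbf 1_s$. We write $(a\,|\,b):=\sum_s a(s)b(s)$ when $a$ or $b$ is finitely supported.

Let $X:=\mathbb R^{(J)}\times\mathbb R^{(T)}$, and define linear functionals on $X$ by

$$\psi_t(\lambda,u):=u(t)+\sum_{i\in J}\alpha_i(t)\lambda(i),\qquad t\in T .$$

Endow $X$ with the $\kappa$ seminorms $(\lambda,u)\mapsto\|\lambda\|_1$ and $|\psi_t|$, $t\in T$. They separate points. By the Hahn–Banach theorem, a linear functional dominated by a finite sum of seminorms is a sum of functionals, each dominated by one of the summands. Hence $X^*=\ell^\infty(J)\times\mathbb R^{(T)}$, with

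$$\langle(\lambda,u),(y,\phi)\rangle=(y\,|\,\lambda)+\sum_{t\in T}\phi(t)\psi_t(\lambda,u).$$

The pair $(y,\phi)$ is determined by the functional, as one sees by evaluating first at $(0,\mathbf 1_t)$ and then at $(\mathbf 1_i,0)$.

For $z=(\lambda,u,y,\phi)\in Z$, define $w\in\ell^\infty(J)$ and $L\lambda\in\mathbb R^{(T)}$ by

$$w(i):=y(i)+u(t_i),\qquad (L\lambda)(t):=\sum_{i:\,t_i=t}\lambda(i).$$

Primes will denote the corresponding data of a second point $z'$. Our operator is

$$A:=\{z\in Z\mid\lambda=0,\ \phi=0,\ w\le0\}.$$

We also need the points $z_i:=(0,0,\mathbf 1_i,0)$, $i\in J$. They do not belong to $A$, and

$$\pi(z-z_i)=\pi(z)-\lambda(i)\qquad\forall z\in Z. \tag{14}$$

**Lemma 5.1.** *The operator $A$ is monotone, $A=\mathrm{cl}_R(A)=A^{\mu\mu}$, and*

$$A^\mu=\{z\in Z\mid\lambda\ge0,\ \phi=L\lambda,\ \pi(z)\ge0\}. \tag{15}$$

*Proof.* The subspace $\{\lambda=0,\ \phi=0\}$ of $Z$ is closed, and $\pi$ vanishes on it. For $(x,x^*)$ in this subspace, $w(i)=\langle(\mathbf 1_i,0),x^*\rangle+\psi_{t_i}(x)$, which is a continuous expression. So $A$ is a closed convex cone on which $\pi$ vanishes, and its indicator function represents it.

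For $z\in Z$ and $z'\in A$,

$$\pi(z-z')=\pi(z)-(w'\,|\,\lambda)-(u'\,|\,\phi-L\lambda).$$

Here $u'\in\mathbb R^{(T)}$ and the nonpositive function $w'\in\ell^\infty(J)$ can be chosen freely. This gives (15).

Fix $i\in J$ and let $z:=(\mathbf 1_i,0,-\alpha_i(t_i)\mathbf 1_i,\mathbf 1_{t_i})$. Then $\pi(z)=0$. By (15), both $z$ and $z_i$ belong to $A^\mu$, while $\pi(z-z_i)=-1$ by (14). Thus $A$ is not pre-maximal, and $A^{\mu\mu}=\mathrm{cl}_R(A)=A$ by Theorem 2.1. $\square$

For a monotone extension $M$ of $A$, put

$$J(M):=\{i\in J\mid\lambda(i)\ne0\text{ for some }z\in M\},\qquad T(M):=\{t_j\mid j\in J(M)\}.$$

**Lemma 5.2.** *The set $J(M)$ is a union of sets $J_r(M)$, $r\in\mathbb N$, such that $\{\alpha_i(t)\mid i\in J_r(M)\}$ is bounded for every $r\in\mathbb N$ and every $t\in T(M)$.*

*Proof.* Let $J_r(M)$ consist of those $i$ for which some $z\in M$ satisfies

$$\lambda(i)\ge1/r,\qquad\|\lambda\|_1\le r,\qquad\|w\|_\infty\le r,\qquad\pi(z)\le r .$$

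These sets increase with $r$. Since $M\subset A^\mu$, (15) shows that their union is $J(M)$.

Let $i,j\in J_r(M)$, with corresponding points $z,z'\in M$. Using $\phi=L\lambda$ and $\phi'=L\lambda'$, we compute

$$z\cdot z'=(w\,|\,\lambda')+(w'\,|\,\lambda)+\sum_{k,l\in J}\big(\alpha_k(t_l)+\alpha_l(t_k)\big)\lambda(k)\lambda'(l).$$

All terms of the last sum are nonnegative, so $z\cdot z'\ge-2r^2+\alpha_i(t_j)/r^2$. On the other hand, monotonicity gives $z\cdot z'\le\pi(z)+\pi(z')\le2r$. Hence $\alpha_i(t_j)\le4r^4$.

Finally, given $r\in\mathbb N$ and $t\in T(M)$, choose $r'\ge r$ and $j\in J_{r'}(M)$ with $t_j=t$. Then $\alpha_i(t)\le4(r')^4$ for all $i\in J_r(M)$. $\square$

*Proof of Theorem 2.2.* Let $\mathcal M$ be a family of fewer than $\kappa$ maximal monotone extensions of $A$. In view of Lemma 5.1, it suffices to find a point $z_i$ common to all of them. Put

$$\theta:=\max\{|\mathcal M|,\aleph_0\},\qquad\mathcal M_1:=\{M\in\mathcal M\mid|T(M)|\ge\theta\}.$$

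Consider the union of the sets $T(M)$ with $M\in\mathcal M\setminus\mathcal M_1$. It is finite if $\mathcal M$ is finite, and has cardinality at most $|\mathcal M|<\kappa$ otherwise. Choose $\bar t\in T$ outside this union.

The set $\mathcal M_1\times\mathbb N$ has cardinality at most $\theta$. By transfinite recursion, choose pairwise distinct elements $t(M,r)\in T(M)$, for $(M,r)\in\mathcal M_1\times\mathbb N$. By Lemma 5.2, there is $\alpha\in\mathbb N^T$ such that, for all these pairs,

$$\alpha(t(M,r))>\alpha_j(t(M,r))\qquad\forall j\in J_r(M).$$

Let $i:=(\alpha,\bar t)$. Then $i\notin J(M)$ for every $M\in\mathcal M$. This follows from the choice of $\alpha$ when $M\in\mathcal M_1$, and from the choice of $\bar t$ otherwise. By (14) and (15), $\pi(z-z_i)=\pi(z)\ge0$ for all $z\in M$. By maximality, $z_i\in M$ for every $M\in\mathcal M$, although $z_i\notin A$. $\square$

**Remark 5.3.** The spaces constructed above are not complete. In a Fréchet space, Theorem 2.1 shows that countably many extensions suffice. We do not know whether two always do.

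## 6. On other quadratic forms

Let $Z$ now be any real vector space with a symmetric bilinear form $z\cdot w$, and put $q(z):=\frac12\,z\cdot z$. As in [10, 6], a set $A\subset Z$ is *$q$-positive* if $q(a-a')\ge0$ for all $a,a'\in A$.

**Theorem 6.1.** *Suppose that $|z\cdot w|\le\|z\|\|w\|$ on $Z$ for some seminorm. Then every $q$-positive set $A$ has two maximal $q$-positive extensions, possibly equal, whose intersection is that of all its maximal $q$-positive extensions.*

*Proof.* We may assume that $A$ has more than one maximal extension. The proof of Proposition 4.1 uses only the bilinear form and the seminorm, so it applies with $E=Z$ and with $q$ in place of $\pi$. Let $M_\pm$ be the resulting extensions. If a maximal extension $M$ omits a point $z$, then some $y\in M$ satisfies $q(z-y)<0\le\inf_{a\in A}q(a-y)$. So $y$ separates $z$ from $A$, and $z\notin M_+\cap M_-$. $\square$

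**Corollary 6.2.** *Let $H_1,H_2$ be real Hilbert spaces, let $S\subset H_1$, and let $g:S\to H_2$ be nonexpansive. Then $g$ has two nonexpansive extensions $H_1\to H_2$ that agree only at the points where all nonexpansive extensions of $g$ agree.*

*Proof.* On $H_1\times H_2$ take the form $(x,y)\cdot(x',y'):=\langle x,x'\rangle-\langle y,y'\rangle$. By the Kirszbraun–Valentine theorem [7, 11], the maximal $q$-positive sets are exactly the graphs of nonexpansive maps defined on all of $H_1$; see [6, Proposition 34]. Now apply Theorem 6.1 to the graph of $g$. $\square$

For $H_2=\mathbb R$ and $S\ne\emptyset$, the classical largest and smallest Lipschitz extensions [9] form such a pair. Corollary 6.2 shows that such a pair still exists when the target has no order.
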